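\documentclass{scrartcl}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\phi}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\hd}{\hat{d}}
\newcommand{\Iineq}{I_{\mathrm{ineq}}}
\newcommand{\Ieq}{I_{\mathrm{eq}}}
\newcommand{\Xifeas}{\Xi_{\mathrm{feas}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
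\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{Sharp support bounds for nearly optimal experimental designs with constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
The classical bound on the support size of an optimal design for $d$ parameters under $r$ affine constraints is about $r+d^2/2$. We ask how many points are needed if some efficiency may be lost but the constraints must still hold exactly. We prove that for every $s\ge d$ there are feasible designs with at most $r+s$ points whose D-, A- and E-efficiencies are, respectively, at least $\e^{-1}(1-y)^{1-1/y}$, $1-y$ and $(1-\sqrt y)^2$, where $y=d/s$. In particular, $r+d$ points always suffice for D-efficiency $1/\e$. None of the three functions can be improved, not even without constraints, and the term $r$ cannot be reduced. In this sense, each constraint costs exactly one support point. The bounds are attained by a backward elimination algorithm. They follow from a theorem on the low-dimensional faces of an arbitrary polytope, which also covers marginal and bound constraints.
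\end{abstract}

\section{Introduction}

Every support point of an experimental design is a setting that has to be prepared in the laboratory and a weight that has to be rounded to a number of runs. One therefore wants designs with few support points. At the same time, designs are often subject to budget, balance or yield constraints. With $\Xi(X)$ denoting the probability measures on the design space $X$, we consider problems of the form
\begin{align}\label{eq:problem}
\max_{\xi\in\Xi(X)}\phi(M(\xi))
\quad\text{s.t.}\quad
\int_X g_i\d\xi\le 0\quad(i\in\Iineq),\qquad
\int_X g_i\d\xi=0\quad(i\in\Ieq).
\end{align}
Here $M(\xi)=\int_X m(x)\d\xi(x)$ is the $d\times d$ information matrix, $\phi$ is a design criterion in positively homogeneous form~\cite{Pu}, and $r:=|\Iineq|+|\Ieq|$ is the number of constraints.
\smallskip

Schmid, Seufert, Schwientek, Seidel and K\"ufer~\cite{Sc26} recently gave an adaptive discretization algorithm that computes $\eps$-optimal designs for such problems. They measure the size of the computed designs against a Carath\'eodory-type bound: for every $\eps\ge0$, some $\eps$-optimal design has at most $r+d(d+1)/2+1$ support points (Corollary~2.8 of~\cite{Sc26}). This bound makes no use of the tolerance $\eps$, which raises the following question.
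\begin{quote}
How many support points does a nearly optimal design need if it has to satisfy the constraints exactly, and how much of this number is due to the constraints?
\end{quote}
The usual constructions of small designs do not answer it. Sampling from an optimal design, or adding points greedily, destroys equality constraints. Mixing extreme feasible designs, as in~\cite{CoFe95}, preserves them but spends up to $r+1$ points per step.
\smallskip

In this paper, we answer the question with sharp constants for Kiefer's criteria $\phi_p$ with $p\in[0,1]\cup\{\infty\}$. These include the D-criterion ($p=0$), the A-criterion ($p=1$) and the E-criterion ($p=\infty$). Let $E_p(d,r,s)$ be the efficiency of the best feasible design with at most $r+s$ support points, in the worst case over all problems~\eqref{eq:problem}. For $y\in(0,1]$ put
\begin{align}\label{eq:ep}
e_0(y):=\e^{-1}(1-y)^{1-1/y},\qquad
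e_p(y):=1-y\quad(0<p\le1),\qquad
e_\infty(y):=(1-\sqrt y)^2,
\end{align}
with $e_0(1):=1/\e$. We will prove that
\begin{align}
E_p(d,r,s)&\ge e_p(d/s)&&\text{for all } s\ge d \text{ and all } r\ge0,\label{eq:intro-lower}\\
E_p(d,r,s)&\longrightarrow e_p(y)&&\text{as } d\to\infty \text{ and } d/s\to y,\text{ uniformly in } r\label{eq:intro-limit}
\end{align}
(Theorems~\ref{thm:designs} and~\ref{thm:sharp}). For large $d$ and small $\eps$, the number of points needed for D-, A- and E-efficiency $1-\eps$ is thus asymptotically
\begin{align*}
r+\frac{d}{2\eps},\qquad r+\frac{d}{\eps},\qquad r+\frac{4d}{\eps^2}.
\end{align*}
The numbers $e_0(y)$, $e_1(y)$ and $e_\infty(y)$ are the geometric mean, the harmonic mean and the lower edge of the Marchenko--Pastur law with ratio $y$. At the other end of the range, $r+d$ points always give D-efficiency at least $1/\e$, whereas with $r+d-1$ points every feasible design may be singular.
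\smallskip

The designs are produced by a simple algorithm, which can be applied to the output of the algorithm of~\cite{Sc26}. It repeatedly deletes the support point that is cheapest to delete after re-optimization of the weights. The difficulty in its analysis is that, under constraints, a given point may be impossible to delete, or its deletion may force large changes of all other weights. The usual averaging over the support points is therefore not available. We replace it by an estimate for the distance from a point of a polytope to the boundary (Lemma~\ref{lm:distance}). This estimate involves the dimension of the polytope but not the number of its facets, and this is why $r$ does not enter the efficiency.
\smallskip

Without constraints, guarantees like~\eqref{eq:intro-lower} are known~\cite{SiXi20,NiSiTa22,LaWaZh24a}. With exact linear constraints, there are spectral sparsification theorems~\cite{JaReTi24,LaWaZh24b,Fr26}, which control the extreme eigenvalues. What is new here, to our knowledge, is that the optimal constants of the unconstrained theory survive any number of exact constraints, in the whole range $s\ge d$. Section~\ref{sec:comparison} contains a detailed comparison. For $1<p<\infty$ we obtain the lower bound $e_\infty(d/s)$ but do not determine the sharp constant. We close the paper with examples, among them designs with marginal and bound constraints, where the number of constraints is far larger than $d$.

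\section{Setting and preliminaries}

In this section, we fix the class of design problems and prove the geometric estimate on which everything else rests. We write $\preceq$ for the Loewner order, $\|\cdot\|_F$ for the Frobenius norm, and
\begin{align*}
n:=\frac{d(d+1)}2,\qquad
\pi_d(s):=\frac{s!}{(s-d)!\,s^d}=\prod_{i=0}^{d-1}\Big(1-\frac is\Big)\qquad(s\ge d).
\end{align*}

\subsection{Criteria and worst-case efficiency}

The set of feasible designs of~\eqref{eq:problem} that are supported in $X'\subset X$ is denoted by $\Xifeas(X')$.

\begin{cond}\label{cond:problem}
\begin{itemize}
\item[(i)] $X$ is a compact metric space and $m$ is a continuous map from $X$ to the positive semidefinite $d\times d$ matrices. The functions $g_i:X\to\R$ are bounded, lower semicontinuous for $i\in\Iineq$, and continuous for $i\in\Ieq$.
\item[(ii)] Some design in $\Xifeas(X)$ has a non-singular information matrix.
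\end{itemize}
\end{cond}

The matrices $m(x)$ may have any rank, and no constraint qualification is assumed. Kiefer's criteria are
\begin{align*}
\phi_0(M):=(\det M)^{1/d},\qquad
\phi_p(M):=\Big(\frac1d\tr M^{-p}\Big)^{-1/p}\quad(0<p<\infty),\qquad
\phi_\infty(M):=\lambda_{\min}(M)
\end{align*}
for $M\succ0$. We also use the linear criteria $1/\tr(CM^{-1})$ with $C\succ0$, and a smoothed smallest eigenvalue. To define the latter, let $B\succ0$, let $\hd>d$ be real, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $B^{-1/2}MB^{-1/2}$. Then $\phi_{B,\hd}(M)$ is the unique $\ell\in(0,\lambda_1)$ with
\begin{align*}
\sum_{a=1}^d\frac{\ell}{\lambda_a-\ell}=\hd-d.
\end{align*}
The left-hand side is a form of the lower barrier of~\cite{BaSpSr12}. The definition gives
\begin{align}\label{eq:smoothed}
M\succeq\phi_{B,\hd}(M)\,B\qquad\text{and}\qquad\phi_{B,\hd}(B)=1-d/\hd.
\end{align}
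All these criteria are set to $0$ on singular matrices. They are then continuous, positively homogeneous and concave on the positive semidefinite cone. (For $\phi_p$ see~\cite{Pu}. For the other two, concavity follows from homogeneity and the convexity of the set~\eqref{eq:G} below.)
\smallskip

Under Condition~\ref{cond:problem}, problem~\eqref{eq:problem} with $\phi=\phi_p$ has a solution $\xi^*$ (Theorem~2.2 of~\cite{Sc26}) and a positive optimal value. We put $\eff_p(\eta):=\phi_p(M(\eta))/\phi_p(M(\xi^*))$ and
\begin{align*}
E_p(d,r,s):=\inf\ \sup\big\{\eff_p(\eta):\eta\in\Xifeas(X),\ |\supp\eta|\le r+s\big\},
\end{align*}
where the infimum runs over all problems with $d$ parameters and $r$ constraints that satisfy Condition~\ref{cond:problem}.

\subsection{The distance to the boundary of a polytope}

Polytopes are non-empty and compact. For a polytope $F$, the words interior and boundary refer to its affine hull. We write $\partial F$ for the boundary and $V_F$ for the linear span of $F-F$. The first lemma extends the classical fact that the inradius of a $j$-dimensional simplex is at most $1/j$ times its circumradius.

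\begin{lm}\label{lm:distance}
Suppose that $F\subset[0,\infty)^N$ is a polytope of dimension $j\ge1$, that $w$ is an interior point of $F$, and that $a_1,\dots,a_N$ are vectors in a Euclidean space. Then there is a $w'\in\partial F$ with
\begin{align*}
\Big|\sum_{i=1}^N(w_i'-w_i)a_i\Big|\le\frac1j\sum_{i=1}^Nw_i|a_i|.
\end{align*}
\end{lm}

\begin{proof}
Put $Tv:=\sum_iv_ia_i$. If $Tv=0$ for some non-zero $v\in V_F$, we move from $w$ in the direction $v$ until we reach $\partial F$, and we are done. Otherwise, $|Tv|$ is a Euclidean norm on $V_F$. Let $v^1,\dots,v^j$ be an orthonormal basis for this norm, and let $\varrho>0$ be the distance from $w$ to $\partial F$ in this norm. Put $u^i:=\sum_{l}v^l_i\,v^l\in V_F$. The $i$th coordinate of $u^i$ is $\sum_l(v_i^l)^2=|Tu^i|^2$. If $u^i\ne0$, the point $w-\varrho u^i/|Tu^i|$ lies in $F$, so its $i$th coordinate is non-negative. Hence $\varrho|Tu^i|\le w_i$ for all $i$, and
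\begin{align*}
j=\sum_{l=1}^j\langle Tv^l,Tv^l\rangle
=\sum_{i=1}^N\langle a_i,Tu^i\rangle
\le\frac1\varrho\sum_{i=1}^Nw_i|a_i|.
\end{align*}
A boundary point nearest to $w$ therefore has the asserted property.
\end{proof}

We apply this to positive semidefinite matrices. The hypothesis~\eqref{eq:stationary} in the next lemma will be a first-order optimality condition.

\begin{lm}\label{lm:matrix}
Let $F$, $j$ and $w$ be as in Lemma~\ref{lm:distance}, let $T(v):=\sum_iv_iT_i$ with matrices $T_i\succeq0$, and put $S:=T(w)$. Suppose that $Q\succ0$ satisfies
\begin{align}\label{eq:stationary}
\tr(Q\,T(v))=0\qquad(v\in V_F).
\end{align}
Then for every $\alpha\ge0$ there is a $w'\in\partial F$ such that $\Delta:=T(w'-w)$ satisfies
\begin{align}\label{eq:matrix}
\tr(Q\Delta^2)+\alpha\|\Delta\|_F^2
\le\frac1{j^2}\Big(\tr S\cdot\tr(QS)+\alpha(\tr S)^2-\frac{(\tr(QS))^2}{\tr Q}\Big).
\end{align}
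\end{lm}

\begin{proof}
Put $H:=Q+\alpha\Id$ and equip the symmetric matrices with the inner product $\langle Y,Z\rangle:=\tr(HYZ)$ and its norm $|\cdot|$. The left-hand side of~\eqref{eq:matrix} is then $|\Delta|^2$. The matrix $R:=H^{-1}Q$ is symmetric, and we have $\langle R,Y\rangle=\tr(QY)$ and $|R|^2=\tr(Q^2H^{-1})\le\tr Q$. Let $a_i$ be the orthogonal projection of $T_i$ onto $R^\perp$. By~\eqref{eq:stationary}, $\sum_iv_ia_i=T(v)$ for $v\in V_F$. Since $T_i^2\preceq(\tr T_i)T_i$, Pythagoras' theorem gives
\begin{align*}
|a_i|^2+\frac{(\tr(QT_i))^2}{\tr Q}\le|T_i|^2\le\tr T_i\cdot\tr(HT_i).
\end{align*}
The triangle inequality in $\R^2$ and the Cauchy--Schwarz inequality now yield
\begin{align*}
\Big(\sum_iw_i|a_i|\Big)^2+\frac{(\tr(QS))^2}{\tr Q}
\le\Big(\sum_iw_i\sqrt{\tr T_i\cdot\tr(HT_i)}\Big)^2
\le\tr S\cdot\tr(HS).
\end{align*}
So~\eqref{eq:matrix} follows from Lemma~\ref{lm:distance}.
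\end{proof}

\section{Backward elimination algorithm}

In this section, we state the algorithm, bound the loss of a single step, and relate the method to earlier work. The algorithm solves the same discretized convex problems as the algorithm of~\cite{Sc26}, but it shrinks the discretization instead of enlarging it.

\begin{algo}\label{algo}
Input: a criterion $\phi$, an integer $s\ge d$, and a finite set $X^0\subset X$ that carries a feasible design with non-singular information matrix. Start with $k=0$.
\begin{itemize}
\item[1.] Find a maximizer $\xi^k$ of $\phi(M(\cdot))$ over $\Xifeas(X^k)$. If $|\supp\xi^k|\le r+s$, return $\xi^k$.
\item[2.] For each $x\in\supp\xi^k$, compute the maximum of $\phi(M(\cdot))$ over $\Xifeas(\supp\xi^k\setminus\{x\})$, with $\max\emptyset:=-\infty$. Let $x^k$ be a point with the largest value. Put $X^{k+1}:=\supp\xi^k\setminus\{x^k\}$, increase $k$ by one, and go to Step~1.
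\end{itemize}
\end{algo}

\subsection{The loss in one step}

Throughout this subsection, $F\subset[0,\infty)^N$ is a polytope of dimension $j$, and $M(w):=\sum_iw_iA_i$ with positive semidefinite $d\times d$ matrices $A_1,\dots,A_N$. We begin with the determinant.

\begin{lm}\label{lm:det}
If $j\ge d$, then
\begin{align*}
\max_{w\in\partial F}\det M(w)\ge\frac{\pi_d(j)}{\pi_d(j+1)}\,\max_{w\in F}\det M(w).
\end{align*}
\end{lm}

\begin{proof}
Let $w$ maximize $\det M$ over $F$. As $\pi_d(j)\le\pi_d(j+1)$, we may assume that $w$ is an interior point and that $M(w)\succ0$. Put $T_i:=M(w)^{-1/2}A_iM(w)^{-1/2}$. Then $S=\Id$, and the optimality of $w$ gives~\eqref{eq:stationary} with $Q=\Id$. Write $\tau:=1/j$. By Lemma~\ref{lm:matrix} with $\alpha=0$, there is a $w'\in\partial F$ such that the eigenvalues $x_1,\dots,x_d$ of $\Delta=T(w'-w)$ satisfy
\begin{align}\label{eq:moments}
\sum_ax_a=0\qquad\text{and}\qquad\sum_ax_a^2\le d(d-1)\tau^2.
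\end{align}
The first relation implies $x_a^2\le(d-1)\sum_{a'\ne a}x_{a'}^2$. The second then gives $x_a\ge-(d-1)\tau>-1$.

Let $P$ be the quadratic polynomial that agrees with $f(x):=\log(1+x)$ at $-(d-1)\tau$ and agrees with $f$ to first order at $\tau$. Its leading coefficient is negative because $f''<0$. The Hermite remainder formula gives, with an intermediate point $\zeta$,
\begin{align*}
f(x)-P(x)=\tfrac16f'''(\zeta)\,(x+(d-1)\tau)(x-\tau)^2\ge0\qquad(x\ge-(d-1)\tau).
\end{align*}
The vector $(-(d-1)\tau,\tau,\dots,\tau)$ satisfies both relations in~\eqref{eq:moments} with equality. Consequently,
\begin{align*}
\sum_af(x_a)\ge\sum_aP(x_a)\ge P(-(d-1)\tau)+(d-1)P(\tau)=f(-(d-1)\tau)+(d-1)f(\tau).
\end{align*}
Taking exponentials, we obtain
\begin{align*}
\frac{\det M(w')}{\det M(w)}=\det(\Id+\Delta)\ge\frac{(j+1-d)(j+1)^{d-1}}{j^d}=\frac{\pi_d(j)}{\pi_d(j+1)},
\end{align*}
which is the assertion.
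\end{proof}

The linear criteria and the smoothed smallest eigenvalue can be treated together. For $C\succ0$, $\theta\in\{0,1\}$ and $\beta>0$, put
\begin{align}\label{eq:G}
\mathcal G:=\big\{M:\ M\succ\theta C\text{ and }\tr\big(C(M-\theta C)^{-1}\big)\le\beta\big\}
\qquad\text{and}\qquad\hd:=d+\theta\beta.
\end{align}
For $\theta=0$ and $\beta=1$, this is the set where $1/\tr(CM^{-1})\ge1$. For $\theta=1$, it is the set where $\phi_{C,\hd}(M)\ge1$.

\begin{lm}\label{lm:trace}
Suppose that $j>\hd$ and that $M(w^0)\in\mathcal G$ for some $w^0\in F$. Then there is a $w'\in\partial F$ with $\rho M(w')\in\mathcal G$, where
\begin{align*}
\rho:=\frac{1-\hd/(j+1)}{1-\hd/j}=1+\delta,\qquad\delta:=\frac{\hd}{(j+1)(j-\hd)}.
\end{align*}
\end{lm}

\begin{proof}
First we normalize. Put $K(w):=\rho M(w)-\theta C$. Let $b(w):=\tr(CK(w)^{-1})$ if $K(w)\succ0$, and $b(w):=\infty$ otherwise. We have to find a boundary point with $b(w')\le\beta$. The function $b$ is lower semicontinuous because $C\succ0$, and $b(w^0)\le\beta$. Let $w$ minimize $b$ over $F$. We may assume that $w$ is an interior point. With $K:=K(w)$, put
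\begin{align*}
T_i:=\rho K^{-1/2}A_iK^{-1/2},\qquad Q:=K^{-1/2}CK^{-1/2},\qquad b_*:=\tr Q=b(w)\le\beta.
\end{align*}
The optimality of $w$ gives~\eqref{eq:stationary}. Moreover $S=T(w)=\Id+\theta Q$, and so
\begin{align}\label{eq:trS}
\tr S\le\hd\qquad\text{and}\qquad\gamma:=\tr(QS)=b_*+\theta\tr Q^2\ge b_*.
\end{align}

Next we show that the factor $\rho$ has created the slack
\begin{align}\label{eq:slack}
b_*+\delta\gamma\le\beta.
\end{align}
Consider $Z:=K^{-1/2}(M(w^0)-\theta C)K^{-1/2}=T(w^0)/\rho-\theta Q$. By assumption, $Z\succ0$ and $\tr(QZ^{-1})\le\beta$. By~\eqref{eq:stationary} we have $\tr(QT(w^0))=\gamma$, and hence $\tr(QZ)=b_*-\delta\gamma/\rho$. Since $Z^{-1}\succeq2\rho\,\Id-\rho^2Z$, it follows that
\begin{align*}
\beta\ge(2\rho-\rho^2)b_*+\rho\delta\gamma=b_*+\delta\gamma+\delta^2(\gamma-b_*).
\end{align*}
Together with~\eqref{eq:trS}, this proves~\eqref{eq:slack}.

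Finally we spend the slack on a move to the boundary. Put $u_0:=\hd/j<1$ and apply Lemma~\ref{lm:matrix} with $\alpha:=\delta\gamma/(2u_0)$. In view of~\eqref{eq:trS}, we obtain a $w'\in\partial F$ such that $\Delta=T(w'-w)$ and $u:=\|\Delta\|_F$ satisfy
\begin{align*}
\tr(Q\Delta^2)+\alpha u^2\le\frac{\hd-1}{j^2}\,\gamma+\alpha u_0^2.
\end{align*}
Since $\hd\le j+1$, we have $(\hd-1)/j^2\le\hd/(j(j+1))=\delta(1-u_0)$. Also $u_0^2-u^2\le2u_0(u_0-u)$. Therefore
\begin{align}\label{eq:quadratic}
\tr(Q\Delta^2)\le\delta\gamma(1-u_0)+\delta\gamma(u_0-u)=\delta\gamma(1-u).
\end{align}
The left-hand side is positive unless $u=0$, so $u<1$ in any case. Thus $K^{-1/2}K(w')K^{-1/2}=\Id+\Delta\succeq(1-u)\Id\succ0$. We now use the identity $(\Id+\Delta)^{-1}=\Id-\Delta+\Delta(\Id+\Delta)^{-1}\Delta$ and the relation $\tr(Q\Delta)=0$. By~\eqref{eq:quadratic} and~\eqref{eq:slack},
\begin{align*}
b(w')=\tr\big(Q(\Id+\Delta)^{-1}\big)\le b_*+\frac{\tr(Q\Delta^2)}{1-u}\le b_*+\delta\gamma\le\beta,
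\end{align*}
and the proof is complete.
\end{proof}

To state both lemmas in one form, we attach a function $h$ and a range of \emph{admissible} integers to each criterion.

\begin{cond}\label{cond:criterion}
The pair $(\phi,h)$ is one of the following.
\begin{itemize}
\item[(a)] $\phi=\phi_0$ and $h(j)=\pi_d(j)^{1/d}$. The integers $j\ge d$ are admissible.
\item[(b)] $\phi$ is a linear criterion or $\phi=\phi_p$ with $0<p\le1$, and $h(j)=1-d/j$. The integers $j>d$ are admissible.
\item[(c)] $\phi=\phi_{B,\hd}$ and $h(j)=1-\hd/j$. The integers $j>\hd$ are admissible.
\end{itemize}
\end{cond}

For admissible $j$, put $\kappa_j:=h(j)/h(j+1)$ if $j<n$ and $\kappa_j:=1$ if $j\ge n$. Then $0<\kappa_j\le1$, and for admissible $s$ we have
\begin{align}\label{eq:telescope}
\prod_{j\ge s}\kappa_j=\frac{h(s)}{h(\max\{s,n\})}\ge h(s).
\end{align}

\begin{cor}\label{cor:step}
Suppose that Condition~\ref{cond:criterion} holds and that $j=\dim F$ is admissible. Then
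\begin{align*}
\max_{w\in\partial F}\phi(M(w))\ge\kappa_j\max_{w\in F}\phi(M(w)).
\end{align*}
\end{cor}

\begin{proof}
Let $w$ be a maximizer over $F$. We may assume that it is interior and that $\ell:=\phi(M(w))>0$. Suppose first that $j\ge n$. The space $M(V_F)$ does not contain $M(w)$, for otherwise we could increase $\phi$ by homogeneity. So its dimension is less than $n$, and $M$ has a non-trivial kernel on $V_F$. Moving along this kernel, we reach $\partial F$ without any loss.

Now let $j<n$. Case~(a) is Lemma~\ref{lm:det}. For linear criteria and in case~(c), apply Lemma~\ref{lm:trace} to the matrices $A_i/\ell$. For $\phi_p$ with $0<p\le1$, use the linear criterion with $C:=M(w)^{1-p}$. We get a $w'\in\partial F$ such that $\Sigma:=\kappa_jM(w')^{-1}$ and $\Sigma_0:=M(w)^{-1}$ satisfy $\tr(\Sigma_0^{p-1}(\Sigma-\Sigma_0))\le0$. The function $\Sigma\mapsto\tr\Sigma^p$ is concave and has the gradient $p\Sigma_0^{p-1}$ at $\Sigma_0$. Hence $\tr\Sigma^p\le\tr\Sigma_0^p$, which means $\phi_p(M(w'))\ge\kappa_j\ell$.
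\end{proof}

\subsection{Comparison with known results}\label{sec:comparison}

\subsubsection{Designs without constraints}

For $r=0$ and information matrices of rank one, the factor $\pi_d(d)=d!/d^d$ goes back to Dvoretzky and Rogers~\cite{DvRo50}, and its improvement to $\pi_d(d)/\pi_d(n)$ is due to Pe{\l}czy\'nski and Szarek~\cite{PeSz91}. For general $s\ge d$, the efficiencies
\begin{align*}
\pi_d(s)^{1/d},\qquad 1-\frac{d-1}{s},\qquad\Big(1-\sqrt{\frac{d-1}{s}}\Big)^2
\end{align*}
for the D-, A- and E-criterion are obtained in~\cite{SiXi20}, \cite{NiSiTa22} and~\cite{LaWaZh24a}, respectively. The last paper derives all three from interlacing polynomials. These results even give exact designs with $s$ runs, which equality constraints rule out in general. Our D-bound has the same constant for every $r$. Our A- and E-bounds have $d$ in place of $d-1$.

Backward deletion with a telescoping product of losses is taken from matrix subset selection~\cite{HoMa07,AvBo13}. There, every point can be removed without changing the others, and the loss is bounded by averaging over the points. This corresponds to the case where $F$ is a simplex.

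\subsubsection{Sparsification with constraints}

Lau and Zhou~\cite{LaZh22} round designs under knapsack constraints, assuming that the budgets are large compared with the cost of one experiment. Exact linear constraints appear in spectral sparsification. Jambulapati, Reis and Tian~\cite{JaReTi24} construct degree-preserving graph sparsifiers of linear size. Lau, Wang and Zhou (Theorem~1.2 of~\cite{LaWaZh24b}) approximate a sum of positive semidefinite matrices up to a factor $1\pm\eps$ with $O(d/\eps^2)$ terms, while preserving $O(d)$ arbitrary linear equations. Friedland (Theorem~3.1 of~\cite{Fr26}) proves a spectral approximation theorem with linear constraints by a variational argument, which uses two barriers and a metric adapted to the kernel of the constraints. This is the closest work in method.

These theorems are two-sided, which ours are not, and we do not claim the order $d/\eps^2$ as new. Our contribution is the exact worst-case efficiency. We have not compared the numerical constant of~\cite{Fr26} with our bound for the E-criterion. In any case, control of the smallest eigenvalue does not give the bounds for $p\le1$. For instance, at $s=d$ the best possible E-efficiency tends to $0$ in the worst case (Theorem~\ref{thm:sharp}), while D-efficiency $1/\e$ is always attainable.

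\section{Efficiency results}

In this section, we iterate the one-step estimate. We first do so for an arbitrary polytope, then for Algorithm~\ref{algo}, and then we deduce~\eqref{eq:intro-lower}.

\begin{thm}\label{thm:faces}
Suppose that $P\subset[0,\infty)^N$ is a polytope, that $M(w)=\sum_iw_iA_i$ with positive semidefinite $d\times d$ matrices $A_i$, and that $w\in P$ and $s\ge d$. Then each of the following inequalities is satisfied by some point $w'$ in a face of $P$ of dimension at most $s-1$.
\begin{itemize}
\item[(i)] $\det M(w')\ge\dfrac{\pi_d(s)}{\pi_d(\max\{s,n\})}\det M(w)$.
\item[(ii)] $\phi(M(w'))\ge(1-d/s)\,\phi(M(w))$, where $\phi$ is a given linear criterion or $\phi=\phi_p$ with a given $p\in(0,1]$.
\item[(iii)] $M(w')\succeq(1-\sqrt{d/s})^2M(w)$.
\end{itemize}
\end{thm}

\begin{proof}
If $\dim P\le s-1$, take $w'=w$. Otherwise, let $(\phi,h)$ be as in Condition~\ref{cond:criterion} with $s$ admissible. Every boundary point of a polytope lies in a facet. So by Corollary~\ref{cor:step}, we can pass from any face of dimension $j\ge s$ to one of its facets and lose at most the factor $\kappa_j$ in the maximum of $\phi\circ M$. Starting from $P$ and using~\eqref{eq:telescope}, we arrive at a point $w'$ in a face of dimension $s-1$ with
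\begin{align}\label{eq:faces}
\phi(M(w'))\ge\frac{h(s)}{h(\max\{s,n\})}\,\phi(M(w))\ge h(s)\,\phi(M(w)).
\end{align}
This proves~(i), and it proves~(ii) for $s>d$. For $s=d$, any vertex satisfies~(ii) and~(iii).

It remains to prove~(iii) for $s>d$. If $B:=M(w)\succ0$, take $\phi=\phi_{B,\hd}$ with $\hd:=\sqrt{ds}\in(d,s)$. Then~\eqref{eq:smoothed} and~\eqref{eq:faces} give
\begin{align*}
M(w')\succeq(1-\hd/s)(1-d/\hd)\,B=(1-\sqrt{d/s})^2B.
\end{align*}
If $M(w)$ is singular and $w\ne0$, apply this to the matrices $A_i+t\,\Id$ and let $t\searrow0$, using that the union of the faces of dimension $s-1$ is compact. The case $w=0$ is trivial.
\end{proof}

\begin{thm}\label{thm:algo}
Suppose that Conditions~\ref{cond:problem} and~\ref{cond:criterion} hold and that $s$ is admissible. Then Algorithm~\ref{algo} is well-defined and stops after at most $|X^0|$ iterations. It returns a feasible design $\eta$ with at most $r+s$ support points and
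\begin{align*}
\phi(M(\eta))\ge\frac{h(s)}{h(\max\{s,n\})}\max_{\xi\in\Xifeas(X^0)}\phi(M(\xi)).
\end{align*}
\end{thm}

\begin{proof}
Suppose that the algorithm does not stop in iteration $k$. Then $N:=|\supp\xi^k|=r+j_k+1$ with $j_k\ge s$. Let $w\in(0,\infty)^N$ be the weight vector of $\xi^k$. The $r+1$ equations
\begin{align*}
\sum_xv_x=0,\qquad\sum_xv_xg_i(x)=0\quad(i\in\Iineq\cup\Ieq)
\end{align*}
for $v\in\R^N$ have a solution space of dimension at least $j_k$. Choose a subspace $V$ of it with dimension exactly $j_k$. Then $F:=(w+V)\cap[0,\infty)^N$ is a $j_k$-dimensional polytope of feasible designs, and each of its boundary points has a vanishing weight. By Corollary~\ref{cor:step}, Step~2 therefore finds a point whose deletion leaves a feasible problem, and
\begin{align*}
\phi(M(\xi^{k+1}))\ge\kappa_{j_k}\phi(M(\xi^k)).
\end{align*}
The integers $j_k\ge s$ decrease strictly, so the assertion follows from~\eqref{eq:telescope}.
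\end{proof}

To obtain a Loewner bound relative to a feasible design $\xi$ on $X^0$ with $M(\xi)\succ0$, one runs the algorithm with $\phi_{B,\hd}$, where $B=M(\xi)$, $\hd=\sqrt{ds}$ and $s>d$. We now return to general design spaces.

\begin{thm}\label{thm:designs}
Suppose that Condition~\ref{cond:problem}~(i) holds, and let $\xi\in\Xi(X)$, $s\ge d$ and $p\in[0,1]\cup\{\infty\}$. Then there is a design $\eta$ with at most $r+s$ support points such that
\begin{align*}
\int_Xg_i\d\eta=\int_Xg_i\d\xi\quad(i\in\Iineq\cup\Ieq)
\qquad\text{and}\qquad
\phi_p(M(\eta))\ge e_p(d/s)\,\phi_p(M(\xi)).
\end{align*}
For $p=0$, the factor can be improved to $(\pi_d(s)/\pi_d(\max\{s,n\}))^{1/d}$. For $p=\infty$, one can achieve $M(\eta)\succeq e_\infty(d/s)M(\xi)$. In particular, $E_p(d,r,s)\ge e_p(d/s)$ for all $r\ge0$.
\end{thm}

\begin{proof}
By Richter's theorem~\cite{Ri57}, for finitely many $\xi$-integrable functions there is a finitely supported probability measure that gives them the same integrals as $\xi$. Applying this to the $g_i$ and the entries of $m$, we may assume that $\xi$ has finite support. Let $P$ be the polytope of all probability vectors on this support that give the $g_i$ the same integrals as $\xi$. It is the intersection of an orthant with the solution set of $r+1$ equations. A point of $P$ with $k$ positive coordinates can be moved inside $P$ in all directions of a subspace of dimension at least $k-r-1$, and these moves stay in every face containing the point. Hence the points of a face of dimension at most $s-1$ have at most $r+s$ positive coordinates.

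All assertions now follow from Theorem~\ref{thm:faces}, because with $y=d/s$,
\begin{align*}
\frac1d\log\pi_d(s)=\frac1d\sum_{i=0}^{d-1}\log\Big(1-\frac is\Big)\ge\frac1y\int_0^y\log(1-t)\d t=\log e_0(y).
\end{align*}
For the last assertion, take $\xi$ to be an optimal design.
\end{proof}

For the logarithmic D-criterion $-\log\det M(\xi)$ of~\cite{Sc26}, the loss is at most $-\log\pi_d(s)\le d(d-1)/(2(s-d+1))$. So for $d\ge2$ and $\eps>0$, there is a design that is $\eps$-optimal in the additive sense of that paper and has at most
\begin{align*}
r+\min\Big\{\frac{d(d+1)}2,\ d-1+\Big\lceil\frac{d(d-1)}{2\eps}\Big\rceil\Big\}
\end{align*}
support points. The Loewner bound also handles constraints on further design criteria, such as the A-criterion constraint in Example~5.3 of~\cite{Sc26}.

\begin{cor}\label{cor:convex}
Suppose that Condition~\ref{cond:problem}~(i) holds. Add to~\eqref{eq:problem} finitely many constraints $\chi_l(M_l(\xi))\ge c_l>0$, where $M_l(\xi)=\int_Xm_l\d\xi$ with continuous positive semidefinite $m_l$, and where $\chi_l$ is concave, isotonic and positively homogeneous. Suppose that a feasible design $\xi^\circ$ satisfies $\chi_l(M_l(\xi^\circ))\ge(1+\sigma)c_l$ for all $l$ and some $\sigma>0$. Let $d'$ be the sum of the matrix sizes of the distinct functions among $m$ and the $m_l$, and let $s>d'$ be such that $c:=e_\infty(d'/s)\ge1/(1+\sigma)$. Then for every feasible $\xi$ there is a feasible $\eta$ with at most $r+s$ support points and
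\begin{align*}
M(\eta)\succeq\Big(c-\frac{1-c}\sigma\Big)M(\xi).
\end{align*}
\end{cor}

\begin{proof}
Put $t:=(1-c)/(c\sigma)\in[0,1]$. Apply the Loewner bound of Theorem~\ref{thm:designs} to the design $(1-t)\xi+t\xi^\circ$ and to the block-diagonal matrix function formed from the distinct functions among $m$ and the $m_l$. The resulting $\eta$ satisfies the affine constraints. It also satisfies $\chi_l(M_l(\eta))\ge c(1+t\sigma)c_l=c_l$ and $M(\eta)\succeq c(1-t)M(\xi)$.
\end{proof}

\section{Sharpness results}

In this section, we prove~\eqref{eq:intro-limit}. We first observe that every constraint can use up one support point.

\begin{lm}\label{lm:pin}
We have $E_p(d,r,s)\le E_p(d,0,s)$ for all $p$, $d$, $r$ and $s\ge1$.
\end{lm}

\begin{proof}
Take an unconstrained problem. Add $r$ isolated points $z_i$ with $m(z_i)=0$ and impose the constraints $\xi(\{z_i\})=1/(r+1)$. A feasible design with at most $r+s$ points puts the mass $1/(r+1)$ on at most $s$ of the original points. By homogeneity, its efficiency equals that of the corresponding design for the unconstrained problem.
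\end{proof}

In particular, $E_p(d,r,d-1)=0$ for $d\ge2$, as information matrices of rank one show. For the unconstrained case we use Gaussian regression vectors. We have to control all supports and all weights at once. This is possible because spectral statistics concentrate at speed $d^2$, as in~\cite{GuZe00}, while only exponentially many weight vectors need to be considered.
\smallskip

For $M\succ0$ and $q\le d$, let $J(M)$ be the inverse of the upper left $q\times q$ block of $M^{-1}$. This is a Schur complement. It satisfies $z^\top J(M)z=\min_u(z,u)^\top M(z,u)$, so $J$ is concave, isotonic and positively homogeneous. We need the following standard facts~\cite{BaSi,Mu}. Let $W=\frac1s\sum_{i=1}^sz_iz_i^\top$ with independent standard Gaussian vectors $z_i\in\R^d$, and let $d\to\infty$ with $d/s\to y\in(0,1)$.
\begin{itemize}
\item[(W1)] In probability, $\lambda_{\min}(W)\to(1-\sqrt y)^2$ and the empirical eigenvalue distribution of $W$ converges weakly to the Marchenko--Pastur law $\MP_y$. This law has the support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, and $\int\log x\d\MP_y(x)=\log e_0(y)$.
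\item[(W2)] $sJ(W)$ is a standard $q\times q$ Wishart matrix with $s-d+q$ degrees of freedom.
\end{itemize}
Now let $q=\lceil\omega d\rceil$ with $\omega\in(0,1]$ and put $a:=1-y+\omega y$. By (W1) and (W2), the eigenvalue distribution of $J(W)$ converges to the law $\nu_\omega$ obtained by scaling $\MP_{\omega y/a}$ by the factor $a$. We have $\nu_1=\MP_y$, and the upper edge of $\nu_\omega$ is
\begin{align}\label{eq:edge}
b_\omega:=(\sqrt a+\sqrt{\omega y})^2\longrightarrow1-y\qquad(\omega\searrow0).
\end{align}

\begin{lm}\label{lm:gauss}
Let $y$, $\omega$ and $q$ be as above, and let $N=Ld$ with a fixed integer $L>1/y$. Put $M(w):=\sum_{i=1}^Nw_iz_iz_i^\top$ with independent standard Gaussian $z_i\in\R^d$. Suppose that $f:[0,\infty)\to\R$ is concave, non-decreasing, Lipschitz, and constant on some interval $[T,\infty)$, and let $\zeta>0$. Then, with probability tending to $1$,
\begin{align*}
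\frac1q\tr f\big(J(M(w))\big)\le\int f\d\nu_\omega+\zeta
\end{align*}
holds for all probability vectors $w$ with at most $s$ non-zero entries and $M(w)\succ0$.
\end{lm}

\begin{proof}
Fix $\delta\in(0,1)$ and put $U(w):=\frac1q\tr f(J(\delta\,\Id+M(w)))$ for $w\in[0,\infty)^N$. This function is concave and non-decreasing in $w$, and it dominates the quantity to be bounded.

First we discretize the weights. Let $\mathcal W$ be the set of vectors with at most $s$ non-zero entries and sum at most $1+\delta$ whose entries are multiples of $\delta/s$ in $[0,2/(\delta s)]$. Then $|\mathcal W|\le(1+2/\delta^2)^{Ld}$. Given $w$ as in the lemma, set the entries above $1/(\delta s)$ to zero and round the others up to multiples of $\delta/s$. The result $\tilde w$ lies in $\mathcal W$. Rounding up does not decrease $U$. At most $\delta s$ entries were set to zero. This changes $(\delta\,\Id+M(w))^{-1}$, and hence its upper left block, by a matrix of rank at most $\delta s$, so it changes the eigenvalue counting function of that block by at most $\delta s$. As $f$ is monotone, we obtain
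\begin{align}\label{eq:net}
U(w)\le U(\tilde w)+\frac{\delta s}q\big(f(T)-f(0)\big).
\end{align}

Next we prove concentration. Fix $\tilde w\in\mathcal W$ and let $Z$ be the matrix with columns $z_i$. Then $M(\tilde w)=YY^\top$ with $Y=Z\diag(\tilde w)^{1/2}$. All Lipschitz constants below refer to the Frobenius norm. The map $Z\mapsto Y$ has constant at most $(2/(\delta s))^{1/2}$. The map $Y\mapsto R:=(\delta\,\Id+YY^\top)^{-1}$ has constant at most $\delta^{-3/2}$. Indeed, its derivative in the direction $E$ is $-R(EY^\top+YE^\top)R$, and the operator norms of $R$ and $RY$ are at most $1/\delta$ and $1/(2\sqrt\delta)$. The function $x\mapsto f(1/x)$ is Lipschitz on $(0,\infty)$. By the Hoffman--Wielandt inequality, the map $R\mapsto U(\tilde w)$ therefore has constant $O(q^{-1/2})$. Altogether, $U(\tilde w)$ is an $O(1/d)$-Lipschitz function of $Z$, uniformly in $\tilde w$. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2/(2\Lambda^2))$~\cite{Le}. A union bound thus shows that, with probability tending to $1$,
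\begin{align}\label{eq:conc}
U(\tilde w)\le\Ex U(\tilde w)+\delta\qquad(\tilde w\in\mathcal W).
\end{align}

Finally we bound the mean. The function $\Ex U$ is concave, non-decreasing and invariant under permutations of the coordinates. Averaging over the permutations of an $s$-element set that contains the support of $\tilde w$ gives
\begin{align*}
\Ex U(\tilde w)\le\frac1q\,\Ex\tr f\big(J(\delta\,\Id+(1+\delta)W)\big).
\end{align*}
Put $c:=1+2(1-\sqrt y)^{-2}$. By (W1), $\delta\,\Id+(1+\delta)W\preceq(1+c\delta)W$ with probability tending to $1$. Since $f$ is bounded and continuous,
\begin{align}\label{eq:mean}
\limsup_{d\to\infty}\max_{\tilde w\in\mathcal W}\Ex U(\tilde w)\le\int f\big((1+c\delta)x\big)\d\nu_\omega(x).
\end{align}
As $s/q$ is bounded, the lemma follows from~\eqref{eq:net}, \eqref{eq:conc} and~\eqref{eq:mean} for small enough $\delta$.
\end{proof}

\begin{thm}\label{thm:sharp}
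Let $p\in[0,1]\cup\{\infty\}$ and let $s=s(d)\ge d$ satisfy $d/s\to y\in(0,1]$ as $d\to\infty$. Then
\begin{align*}
\sup_{r\ge0}\big|E_p(d,r,s)-e_p(y)\big|\longrightarrow0.
\end{align*}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:designs} and Lemma~\ref{lm:pin}, it suffices to show that $\overline E:=\limsup_dE_p(d,0,s)\le e_p(y)$. We may assume $y<1$, because $E_p$ is non-decreasing in $s$ and $e_p$ is continuous at $1$. Take $X:=\{1,\dots,Ld\}$ with $L>\max\{4,1/y\}$, and let $z_i$ and $M(w)$ be as in Lemma~\ref{lm:gauss}. Every probabilistic statement below holds with probability tending to $1$. So for large $d$ there is a realization of the $z_i$ for which they hold together. By (W1), the uniform design $\bar w$ on $X$ satisfies
\begin{align}\label{eq:uniform}
M(\bar w)\succeq c_L\Id,\qquad c_L:=(1-2/\sqrt L)^2.
\end{align}
In the following, $w$ ranges over the non-singular designs with at most $s$ points. Singular designs have efficiency $0$.

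For $p=\infty$, take $m(i):=z_iz_i^\top$, $\omega=1$ and $f(x):=\min\{x,T\}$ with any $T>(1-\sqrt y)^2$. Then $\int f\d\MP_y<T$. So Lemma~\ref{lm:gauss} with small $\zeta$ gives $\lambda_{\min}(M(w))<T$ for all $w$. By~\eqref{eq:uniform}, $\overline E\le T/c_L$. Now let $L\to\infty$ and $T\searrow e_\infty(y)$.

For $p=0$, take the same $m$ and $\omega$, and $f(x):=\log(\min\{x,T\}+1/T)$. Then $\log x\le f(x)+x/T$ for all $x>0$. Moreover, $\tr M(w)\le\max_i|z_i|^2\le2d$ by Gaussian concentration. Hence
\begin{align*}
\log\phi_0(M(w))\le\int f\d\MP_y+\zeta+2/T.
\end{align*}
The right-hand side tends to $\log e_0(y)$ as $\zeta\searrow0$ and $T\to\infty$. We conclude with~\eqref{eq:uniform} as before.

For $0<p\le1$, we make all but $q$ of the parameters negligible for the criterion. Take $m(i):=\Gamma z_iz_i^\top\Gamma$ with $\Gamma:=\diag(\Id_q,t\,\Id_{d-q})$ and $t>0$. The upper left block of $(\Gamma M(w)\Gamma)^{-1}$ is $J(M(w))^{-1}$. So Cauchy's interlacing theorem gives $\tr(\Gamma M(w)\Gamma)^{-p}\ge\tr J(M(w))^{-p}$. The function $f(x):=-(\min\{x,T\}+1/T)^{-p}$ satisfies $x^{-p}\ge-f(x)-T^{-p}$. Lemma~\ref{lm:gauss} and~\eqref{eq:uniform} therefore yield
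\begin{align*}
\frac1q\tr(\Gamma M(w)\Gamma)^{-p}\ge(b_\omega+1/T)^{-p}-T^{-p}-\zeta,
\qquad
\frac1q\tr(\Gamma M(\bar w)\Gamma)^{-p}\le c_L^{-p}\Big(1+\frac{t^{-2p}}\omega\Big).
\end{align*}
Letting $\zeta\searrow0$ and $T,t,L\to\infty$, we find $\overline E\le b_\omega$. By~\eqref{eq:edge}, this gives $\overline E\le1-y$.
\end{proof}

\begin{cor}\label{cor:count}
Let $p\in[0,1]\cup\{\infty\}$, $y\in(0,1)$ and $\eps:=1-e_p(y)$. Let $N_p(d,r,\eps)$ be the least number such that every problem with $d$ parameters and $r$ constraints satisfying Condition~\ref{cond:problem} has a feasible design of efficiency at least $1-\eps$ with at most that many support points. Then $N_p(d,r,\eps)\le r+\lceil d/y\rceil$, and
\begin{align*}
\frac{N_p(d,r,\eps)-r}{d}\longrightarrow\frac1y\qquad(d\to\infty)
\end{align*}
uniformly in $r$. Here $1/y=1/\eps$ for $0<p\le1$. As $\eps\searrow0$, we have $1/y\sim1/(2\eps)$ for $p=0$ and $1/y\sim4/\eps^2$ for $p=\infty$.
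\end{cor}

\begin{proof}
The function $e_p$ is strictly decreasing, so the upper bound follows from Theorem~\ref{thm:designs}. For $y'\in(y,1)$, Theorem~\ref{thm:sharp} gives $E_p(d,r,\lceil d/y'\rceil)<1-\eps$ for all $r$ and all large $d$, and hence $N_p(d,r,\eps)>r+d/y'$. The expansions follow from~\eqref{eq:ep}.
\end{proof}

For $1<p<\infty$, the Loewner bound gives $E_p(d,r,s)\ge e_\infty(d/s)$. The last part of the proof of Theorem~\ref{thm:sharp}, with $\omega=1$, gives the asymptotic upper bound $(\int x^{-p}\d\MP_y)^{-1/p}$ for $y<1$. We do not know whether this upper bound is the true value.

\section{Application examples}

In this section, we evaluate the bounds for the problem sizes of~\cite{Sc26} and then turn to problems with many constraints.

\begin{ex}
For $d=2$, as in the exponential growth model of~\cite{Sc26}, we have $n=3$ and $\pi_2(2)/\pi_2(3)=3/4$. So $r+3$ points suffice for D-optimality, and $r+2$ points suffice for D-efficiency $\sqrt3/2$. The second bound is exact. To see this, let $X$ consist of the unit vectors in $\R^2$ at the angles $0$, $\pi/3$ and $2\pi/3$, with $m(x)=xx^\top$. The uniform design has determinant $1/4$, and every two-point design has determinant at most $3/16$. By Lemma~\ref{lm:pin},
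\begin{align*}
E_0(2,r,2)=\sqrt3/2\qquad(r\ge0).
\end{align*}
For $d=6$ and $r=2$, the dimensions of the reaction kinetics problem in~\cite{Sc26}, the support bound given there is $24$. For every problem of these dimensions, Theorem~\ref{thm:designs} guarantees D-efficiencies above $0.56$, $0.79$, $0.88$ and $0.94$ with $8$, $11$, $14$ and $17$ points. $\blacktriangleleft$
\end{ex}

\begin{ex}
Suppose that each of $u$ units with known covariates is to receive one of several treatments, subject to $r'$ affine budget or balance constraints. This is a marginally restricted design problem~\cite{CoTh80} with $r=u-1+r'$ constraints. A design with small support is useful here because it is close to an actual assignment, as exploited in~\cite{RoHa15}. Every unit needs at least one support point. So a design with $r+s$ points splits at most $r'+s-1$ units between treatments, however large $u$ is. With $s=10d$, Algorithm~\ref{algo} finds such a design with A-efficiency at least $0.9$, or one with D-efficiency at least $0.949$. For $d=100$, at most $r'+999$ units are split, where the Carath\'eodory bound of~\cite{Sc26} allows $r'+5050$. This deduction needs the coefficient of $r$ to be exactly one. $\blacktriangleleft$
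\end{ex}

\begin{ex}
Let $X$ be finite, and add bound constraints $w_x\le\overline w_x$ for all $x\in X$~\cite{Fe89} to the $r$ affine constraints. Apply Theorem~\ref{thm:faces} to the polytope of feasible weights. If $k$ weights of a point lie strictly between their bounds, then every face containing the point has dimension at least $k-r-1$. Hence the efficiencies $e_p(d/s)$ are attained by feasible designs in which all but $r+s$ weights equal $0$ or $\overline w_x$. The $|X|$ bound constraints do not enter this count. $\blacktriangleleft$
\end{ex}

\end{document}
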